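# One Real Dataset Is Not Enough, but Two Are: Model Collapse from Data Reuse in Self-consuming Training Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard safeguard against model collapse is to keep a constant proportion of real data in every generation of a Self-consuming Training Loop (STL). We prove that this safeguard can fail at every proportion below one when the real data are the same in each generation. Consider the Bayes-optimal in-context learner for a well-specified sparse Gaussian sequence model. Prompt it repeatedly with the same $m$ real examples and $N$ samples from its previous prediction. Its expected excess test loss at generation $T$ is
$$T^{\frac{N-1}{m+2N}+o(1)},$$
which diverges for every $m$ once $N\ge2$. If the loop instead alternates between two disjoint real datasets, the error stays within a logarithmic factor of the parametric rate in all generations, at any fixed real proportion. Both results follow from bounds for a class of generators that also contains hard thresholding and a one-layer transformer. These bounds give the critical real proportion for power-law priors and the exponent of collapse in finite dimension.

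## 1 Introduction

Generative models are increasingly trained on the output of their predecessors, and such loops can degrade until the model is useless (Shumailov et al., 2024; Alemohammad et al., 2024). The usual remedy is to mix real data into every generation. Because real data are scarce, the same real examples tend to be used again and again.

Existing theory suggests that this reuse is harmless. Bertrand et al. (2024) prove local stability with a fixed real dataset. Fu et al. (2025) recognize that reuse makes the real and synthetic parts of the training set dependent. They introduce *recursive stability* to control this dependence, and conclude that a constant real proportion prevents collapse, including for transformers in in-context learning (ICL). However, their general bound assumes that each generation fits its mixed distribution with an error of the same order. Their bound for transformers is uniform over generations only when the synthetic proportion is exponentially small in the depth.

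If a generator is optimal on clean data and safe with fresh real data, is some constant proportion of *reused* real data enough to protect it? We show that the answer is no, determine the rate of failure, and give a remedy that needs no stream of new data.

1. **An exact law of collapse under reuse.** We prove upper and lower bounds with matching exponents for generators that perform feature selection. For the Bayes-optimal in-context learner with a Zipf prior, the error diverges at every real proportion, and the total variation (TV) distance to the real distribution tends to one.

2. **Two real datasets prevent it.** Alternating between two disjoint real datasets gives an error bound independent of the number of generations, as fresh data do. Thus a loop that uses all of its real data can collapse while a loop that uses half at a time does not.

3. **The critical real proportion.** Suppose a point-estimate generator selects feature $j$ at level $(j+1)^{-b}$, with $1<b<2$. Under reuse, its critical real proportion is $1-2\sqrt{b-1}/b$.

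## 2 Related Work

**Self-consuming Training Loops.** Guarantees with a fixed real dataset were given by Bertrand et al. (2024), Seddik et al. (2024) and Fu et al. (2025), which are the works closest to ours. Gerstgrasser et al. (2024) and Barzilai and Shamir (2025) treat accumulating data. Recent convergence results use a continuing supply of real data or work at the population level (Bakshi and Chakraborty, 2026; Hardt, 2026; Turgeman and Tirer, 2026; Wang et al., 2026).

On the negative side, Alemohammad et al. (2024) observe experimentally that fixed real data only delay degradation, in a loop whose real proportion vanishes. Barzilai and Shamir (2025) construct irregular families on which maximum likelihood collapses under accumulation. Dohmatob et al. (2024) show that synthetic data with a prescribed bias create an error floor. Zhang and Chen (2026) study feature screening under recursive labelling.

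**Feature selection and Bayesian imputation.** Our generators are modelled on hard thresholding (Donoho and Johnstone, 1994) and spike-and-slab posteriors (Johnstone and Silverman, 2004). A loop that generates all its synthetic data from one posterior draw is a Gibbs sampler (Tanner and Wong, 1987; Griffiths and Kalish, 2007). Imputing from a point estimate is known to understate uncertainty (Rubin, 1987). Our mechanism resembles the trap model of Bouchaud (1992). It is also an instance of overfitting through data reuse (Dwork et al., 2015), here without an adversarial analyst.

**Remark 1.** To our knowledge, this is the first proof that reuse alone causes unbounded error at every constant real proportion. The model is well specified, the learner is optimal, and the error is bounded when the real data are fresh.

## 3 Preliminaries

We first describe the loop and then the class of generators.

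### 3.1 Self-consuming Training Loops with Reused Real Data

The real distribution is $\mathcal D_0=\mathcal N(\theta^*,I)$ on $\mathbb R^d$. We allow $d=\infty$, which is the Gaussian sequence model. The vector $\theta^*$ has finitely many nonzero entries. Coordinates are called *features*, and feature $j$ is *null* if $\theta_j^*=0$.

Generation $t\ge0$ receives a mixed dataset $\widetilde S_t=A_t\cup S_t$, where $A_t$ contains $m\ge1$ real examples and $S_t$ contains $N\ge1$ further examples. Put
$$n=m+N,\qquad \alpha=m/n,\qquad \rho=1-\alpha .$$
The generator maps $\widetilde S_t$ to a distribution $\Pi_t$ over parameters, possibly a point mass. Its model and its excess test log-loss are
$$P_t=\int\mathcal N(\theta,I)\,\Pi_t(d\theta),\qquad \mathcal E_t=\mathrm{KL}(\mathcal D_0\,\|\,P_t).$$

The set $S_0$ is an independent real sample, so generation $0$ is clean. The set $S_{t+1}$ is produced in $K$ independent *threads*, where $K$ divides $N$. Each thread draws $\theta\sim\Pi_t$ and then $N/K$ examples from $\mathcal N(\theta,I)$. The usual protocol, i.i.d. sampling from $P_t$, is $K=N$.

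We compare three schedules for the real data.

- **Reuse:** $A_t=A_0$ for all $t$. This is the loop of Fu et al. (2025) with the retained real subset held fixed.
- **Alternation:** $A_0$ and $A_1$ are independent, and $A_{t+2}=A_t$.
- **Fresh data:** all the $A_t$ are independent.

### 3.2 Selective Generators

A selective generator discards a feature when the evidence for it is weak and estimates it with little bias when the evidence is strong.

**Definition 1 (Selective generator).** Fix levels $\epsilon_j\in(0,1/2]$ and constants $c\ge1$ and $\sigma\in[0,1]$. Let $y_j=n^{-1/2}\sum_{z\in\widetilde S_t}z_j$. A generator is *selective* if the coordinates of $\theta\sim\Pi_t$ are independent and
$$\sqrt n\,\theta_j=B\,(y_j+\sigma\xi+\Delta).$$
Here $\xi\sim\mathcal N(0,1)$, $|\Delta|\le c$, and the gate $B\in[0,1]$ is independent of $(\xi,\Delta)$. The law of $(B,\xi,\Delta)$ depends only on $j$ and $y_j$, and $w_j(y_j)=\mathbb EB$ satisfies
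$$w_j(y)\le c\,\epsilon_j\,e^{y^2/2},\tag{S1}$$
$$1-w_j(y)\le (n/\epsilon_j)\,e^{-y^2/2+c(1+|y|)}.\tag{S2}$$

For such a generator the features evolve independently. Thus $P_t=\bigotimes_jP_{t,j}$ and $\mathcal E_t=\sum_j\mathcal E_{t,j}$, where $\mathcal E_{t,j}=\mathrm{KL}(\mathcal N(\theta_j^*,1)\,\|\,P_{t,j})$.

## 4 General Theoretical Results

The behaviour of the loop is governed by a growth exponent $\kappa\in[0,1/2)$ and a saturation exponent $\chi\in(0,1)$:
$$v=\frac{\sigma^2}{K},\qquad \kappa=\frac{(1-\alpha)(1-v)}{2-\alpha},\qquad \chi=\frac{1-\alpha}{\big(1+\sqrt{\alpha(1-\kappa)}\big)^2}.$$

**Theorem 1 (Error under reuse).** For every $\delta>0$ there are $C,\eta>0$, depending only on $\alpha,c,\delta$, with the following property. Run a selective generator under reuse. Let $j$ be a null feature, let $T\ge1$, and put $H=\min\{T,\epsilon_j^{-\chi}\}$. Then
$$n\,\mathbb E\,\mathcal E_{T,j}\le C\,\epsilon_j\log^3(1/\epsilon_j)\,H^{\kappa+\delta}.$$
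If $n\le\epsilon_j^{-\eta}$, then also
$$\mathbb P\Big(\mathrm{TV}\big(\mathcal N(0,1),P_{T,j}\big)\ge\frac1{20\sqrt n}\Big)\ge\epsilon_j^{1+\delta}H^{\kappa}.$$
By Pinsker's inequality, the latter implies $n\,\mathbb E\,\mathcal E_{T,j}\ge\epsilon_j^{1+\delta}H^\kappa/200$.

**Theorem 2 (Two real datasets suffice).** Under alternation or fresh data, every selective generator satisfies
$$\sup_{T\ge1}\mathbb E\,\mathcal E_T\le\frac Cn\Big(\sum_{j:\,\theta_j^*\ne0}\log\frac n{\epsilon_j}+\sum_j\epsilon_j\log^3\frac1{\epsilon_j}\Big),$$
where $C$ depends only on $\alpha$ and $c$.

**Remark 2. Proof Sketch of Theorem 1.** Let $\tau=\sqrt{2\log(1/\epsilon)}$, which is approximately the selection threshold. While a null feature is selected, the synthetic data reproduce it. Its statistic $y_j$ then fluctuates, with some variance $s^2$, around a level set by the noise in the real data. Write this level as $(1+u)\tau$. Up to lower-order factors:

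- such real data occur with probability $\epsilon^{\alpha(1+u)^2}$;
- sampling noise selects the feature with probability $\epsilon^{(\rho-\alpha u)^2/\rho}$ per generation;
- once selected, the feature survives for $L=\epsilon^{-u^2/s^2}$ generations.

The product of the first two quantities is exactly $\epsilon L^{-(1-\kappa)}$. So false features appear at rate $\epsilon$, and their lifetimes have tail index $1-\kappa$. About $\epsilon T^\kappa$ of them per feature are alive at time $T$, until the supply is exhausted at $T=\epsilon^{-\chi}$.

**Remark 3. Proof Sketch of Theorem 2.** Under alternation, a false feature is selected with the help of one dataset and must then survive the other. A Cauchy–Schwarz inequality shows that this raises the tail index above one for every $\alpha$, so the mean lifetime is controlled.

**Remark 4. Comparison with Previous Works.** The effect is absent from the usual tractable models. Suppose $\Pi_t$ is a point mass at $\hat\theta_t$, a $1$-Lipschitz function of the sample mean. Coupling $S_t$ with a real sample gives
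$$\|\hat\theta_t-\theta^*\|_{L^2}\le\|\hat\theta_0-\theta^*\|_{L^2}+\rho\,\|\hat\theta_{t-1}-\theta^*\|_{L^2}$$
under all three schedules. Sample means, ridge estimators and soft thresholding therefore do not collapse. Bayes rules for sparse priors are not $1$-Lipschitz, and for them the schedules differ.

## 5 Theoretical Analysis of In-Context Learners

We show that natural in-context learners are selective, derive their rates of collapse, and extend the result to linear regression.

### 5.1 Settings of In-Context Learning

Suppose each pretraining sequence is i.i.d. from $\mathcal N(\theta,I)$, with the task $\theta$ drawn from the sparse prior
$$\pi=\bigotimes_j\big((1-\epsilon_j)\delta_0+\epsilon_j\,\mathrm{Laplace}(0,1)\big).$$
The population pretraining log-loss is minimized by the posterior predictive distribution. This is the standard idealization of a pretrained transformer (Xie et al., 2022; Zhang et al., 2023), and we call it the *Bayes-optimal learner*. For this learner $\Pi_t$ is the posterior, and a thread is one autoregressive continuation of the prompt.

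**Proposition 3.** Let $\tau_j=\sqrt{2\log(1/\epsilon_j)}$. The following generators are selective with $c=3$.

(a) The Bayes-optimal learner, with $\sigma=1$, and the point mass at its posterior mean, with $\sigma=0$.

(b) Hard thresholding, $\sqrt n\,\theta_j=y_j\mathbf 1\{|y_j|>\tau_j\}$, with $\sigma=0$.

(c) A one-layer transformer whose uniform attention head averages the prompt and whose ReLU layer, with four units per feature, outputs
$$\sqrt n\,\theta_j=\operatorname{sign}(y_j)\big[(\tau_j+1)(|y_j|-\tau_j)_+-\tau_j(|y_j|-\tau_j-1)_+\big].$$
Here also $\sigma=0$.

### 5.2 Collapse at Every Real Data Proportion

**Theorem 4.** Run a selective generator under reuse. In (a) and (b), $d=\infty$, the numbers $m,N,K$ are fixed, and $T\to\infty$.

(a) **Zipf levels.** If $\epsilon_j=1/\big((j+2)\log^5(j+2)\big)$, then
$$\mathbb E\,\mathcal E_T=T^{\kappa+o(1)}.$$
If $\kappa>0$, then almost surely $\mathcal E_T\ge T^{\kappa-o(1)}$ and $\mathrm{TV}(\mathcal D_0,P_T)\to1$. For the Bayes-optimal learner with i.i.d. sampling,
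$$\kappa=\frac{N-1}{m+2N}.$$

(b) **Power-law levels.** Let $\epsilon_j=(j+1)^{-b}$ with $b>1$. If $b(1-\kappa\chi)>1$, then $\mathbb E\,\mathcal E_T$ is bounded. If $b(1-\kappa\chi)<1$, then
$$\mathbb E\,\mathcal E_T=T^{\kappa-\frac{b-1}{b\chi}+o(1)}\to\infty .$$

(c) **Finite dimension.** Let $\epsilon_j=1/d$ and $d\to\infty$, with $\alpha$, $c$ and the support size of $\theta^*$ fixed and $n=d^{o(1)}$. Uniformly in $T\ge1$,
$$\mathbb E\,\mathcal E_T=\min\{T,d^\chi\}^{\kappa}\,d^{o(1)}.$$

By Theorem 2, alternation gives error $O(\log n/n)$ in (a) and (b) for all $T$. In (c) with $n\asymp\log^4d$, it gives error $O(1/\log d)$, whereas reuse reaches $d^{\kappa\chi+o(1)}$.

**Remark 5. The Critical Real Data Proportion.** For $\sigma=0$, a direct computation gives $1-\kappa\chi=\big(1+\sqrt{\alpha(2-\alpha)}\big)/2$. For $1<b<2$, the error in (b) therefore diverges below, and is bounded above, the proportion
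$$\alpha_*=1-\frac{2\sqrt{b-1}}{b}.$$
For $b\ge2$ every proportion is safe. The boundary $b=2$ is that of the condition $\sum_j\sqrt{\epsilon_j}<\infty$, which recalls the inflated code lengths of Barron and Cover (1991).

**Remark 6. Per-generation Accuracy Is Not Inherited from Independent Data.** Theorem 1 of Fu et al. (2025) assumes that $d_t=\mathrm{TV}(\alpha\mathcal D_0+\rho P_{t-1},P_t)$ has the same order in all generations. In setting (a) with fresh data, Theorem 2 gives $\mathbb E\,d_t=O(\sqrt{\log n/n})$. Under reuse with $\kappa>0$, the inequality $\mathrm{TV}(\mathcal D_0,P_t)\le\rho+d_t$ forces $\liminf_t d_t\ge\alpha$. Our result does not contradict their theorem. It shows that reuse alone can destroy this hypothesis.

**Remark 7. The Training Loss Does Not Reveal the Collapse.** Take the Bayes-optimal learner in (a) with $\theta^*=0$. Let $Z$ be the marginal likelihood of $\widetilde S_T$ relative to $\mathcal D_0$. By Jensen's inequality,
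$$\sum_{z\in\widetilde S_T}\log\frac{dP_T}{d\mathcal D_0}(z)\ge\log Z+\mathrm{KL}(\Pi_T\|\pi)\ge\log\pi(\{0\}).$$
The excess training loss is thus at most $O(1/n)$ in every generation, while the test loss diverges.

**Remark 8. Effect of the Decoding Protocol.** For the Bayes-optimal learner, $\kappa=0$ exactly when $K=1$. In that case the loop is the data augmentation sampler of Tanner and Wong (1987), which preserves the posterior given $A_0$. Theorem 4(a) shows that splitting the same synthetic data between two independent threads already causes collapse.

### 5.3 In-Context Linear Regression

The same exponents appear in sparse linear regression, a standard ICL task (Garg et al., 2022). Let $x\sim\mathcal N(0,I_d)$, with label $\langle\theta^*,x\rangle$ plus standard Gaussian noise, where $\theta^*$ has bounded support size. The learner computes least squares on its prompt and hard-thresholds the coefficients at $\sqrt{2\log d/n}$. It then labels $N$ new queries by sampling from the fitted model.

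**Corollary 5.** Fix $\alpha\in(0,1)$. As $n\to\infty$, the expected number of null features selected at generation $T$ has a limit $F_T$. As $d\to\infty$, uniformly in $T\ge1$:

- under reuse, $F_T=\min\{T,d^\chi\}^{(1-\alpha)/(2-\alpha)}\,d^{o(1)}$, with $\chi$ evaluated at $v=0$;
- under alternation or fresh data, $F_T=O(\log^{3/2}d)$.

## 6 Conclusion

The proportion of real data does not by itself determine whether an STL collapses. A generator that selects features gradually absorbs the noise in a reused real dataset, at a rate whose exponent we determined. For these generators, two alternating real datasets give the same guarantee as an unlimited supply.

Our analysis concerns generators that treat features separately, in Gaussian or asymptotically Gaussian models. It does not cover networks trained by gradient descent, and the collapse is slow when $\alpha$ is close to one. It remains open how broadly alternation protects generators with interacting features.

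## A Appendix

### A.1 Auxiliary Definitions

Constants $C$, and the meaning of "$\tau$ large", depend only on $\alpha$, $c$ and the small parameters $\delta,\gamma$ below. They do not depend on $n,K,\sigma,T$ or $\epsilon$. We write $\phi_a$ for the $\mathcal N(0,a)$ density and $\Phi$ for the standard normal distribution function.

Fix a null feature and drop its index. Put $\tau=\sqrt{2\log(1/\epsilon)}>1$. Let $Y_t$ be its statistic $y_j$ at generation $t$, and let $\Theta_t$ be the average of $\sqrt n\,\theta_j$ over the $K$ draws from $\Pi_t$. Let $R_t=n^{-1/2}\sum_{z\in A_t}z_j\sim\mathcal N(0,\alpha)$. Then
$$Y_t=R_t+\rho\,\Theta_{t-1}+\sqrt\rho\,\zeta_t,\qquad\Theta_{-1}=0,\tag{1}$$
where the $\zeta_t$ are independent standard Gaussians. Let $\xi_{t,i}$ be the Gaussian used by thread $i$. Definition 1 gives
$$|\Theta_t|\le c+\frac1K\sum_i|Y_t+\sigma\xi_{t,i}|,\qquad \mathbb E\big[|\Theta_t|\,\big|\,Y_t=y\big]\le w(y)(|y|+c+1).\tag{2}$$

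Put $p_T=\mathbb E\,w(Y_T)$. Call generation $t$ *active* if $|\Theta_t|>1/\tau$. Let $L_t\ge0$ be the number of consecutive active generations starting at $t$.

Define $s_0=0$ and $s_k^2=\rho^2(s_{k-1}^2+v)+\rho$. Then $s_k^2=(1-\rho^{2k})s^2$, where
$$s^2=\frac{\rho+\rho^2v}{1-\rho^2}=\frac{(1-\kappa)\rho}{\alpha},\qquad \frac{\rho}{1-\rho^2}\le s^2\le\frac\rho\alpha .$$
We use the identity
$$\frac{r^2}\alpha+\frac{(y-r)^2}\rho=y^2+\frac{(r-\alpha y)^2}{\alpha\rho}\tag{3}$$
and its special case
$$\alpha(1+u)^2+\frac{(\rho-\alpha u)^2}\rho=1+(1-\kappa)\frac{u^2}{s^2}.\tag{4}$$
The number $u_*=s\sqrt\chi$ solves $(\rho-\alpha u)/\sqrt\rho=u/s$. Using (4) and $\rho/4\le\chi<\rho\le s^2$, we obtain
$$\alpha(1+u_*)^2=1-\kappa\chi,\qquad \rho/2\le u_*<s^2\le\rho/\alpha.\tag{5}$$

Under reuse or alternation, write $R=(R_0,R_1)$ and
$$\mu_t=\frac{|R_t|+\rho|R_{t+1}|}{1-\rho^2},\qquad\mu=\min\{\mu_0,\mu_1\}.$$
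The sequence $\mu_t$ is $2$-periodic and satisfies $\mu_t=|R_t|+\rho\mu_{t-1}$. Under reuse, $\mu=|R_0|/\alpha$. Let $\mathcal F_t$ be generated by $R$ and the history up to and including $Y_t$, before $\Theta_t$ is drawn. Finally, for $\delta\in(0,1]$ put
$$\Gamma_\delta(\mu)=\exp\Big(\frac{(1+\delta)(\mu-\tau)_+^2}{2s^2}\Big).$$

### A.2 Auxiliary Lemmas

**Lemma 6 (Moment bounds).** Under any schedule, a null feature satisfies $n\,\mathbb E\,\mathcal E_{T,j}\le C(\tau^2p_T+\epsilon)$. Every feature satisfies $n\,\mathbb E\,\mathcal E_{T,j}\le C\log(n/\epsilon_j)$.

*Proof.* By convexity, $\mathcal E_{T,j}\le\frac12\int(\theta_j-\theta_j^*)^2\,d\Pi_T$. For a null feature this gives $n\,\mathcal E_{T,j}\le Cw(Y_T)(1+Y_T^2)$.

By (1) and (2), $\|Y_t\|_{L^q}\le\rho\|Y_{t-1}\|_{L^q}+C\sqrt q$ for all $q\ge1$. So $Y_T$ is sub-Gaussian uniformly in $T$. Splitting the expectation at $|Y_T|=M\tau$, for a large constant $M$, proves the first claim.

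For the second, (S2) gives $(1-w(y))y^2\le C\log(n/\epsilon)$, by considering separately whether $y^2\le8\log(n/\epsilon)$. Each draw therefore satisfies $\mathbb E(\sqrt n\,\theta_j-Y_t)^2\le C\log(n/\epsilon)$. With the same notation for an arbitrary feature, $D_t=Y_t-\sqrt n\,\theta_j^*$ obeys $D_0\sim\mathcal N(0,1)$ and
$$D_t=\rho D_{t-1}+\rho(\Theta_{t-1}-Y_{t-1})+(R_t-\mathbb ER_t)+\sqrt\rho\,\zeta_t .$$
Minkowski's inequality gives $\mathbb ED_T^2\le C\log(n/\epsilon)$, and the claim follows. ∎

**Lemma 7 (Lifetime of a false feature).** Under reuse or alternation, for $\tau$ large,
$$\mathbb E[L_t\mid R,\Theta_t]\le C\tau\,|\Theta_t|\,\Gamma_\delta(\mu).$$

*Proof.* **Step 1: drift.** Put $V_t=(|Y_t|-\mu_t)_+$, $C_1=(c+4)/\alpha$ and $C_2=(C_1+1)/\alpha$. By (1) and (2), $\mathbb E[V_{t+1}\mid\mathcal F_t]\le\rho V_t+c+2$. Hence
$$\mathbb E[V_{t+k}\mid\mathcal F_t]\le\rho V_t+C_1\qquad(k\ge1).\tag{6}$$

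**Step 2: a Gaussian estimate.** For $x\in\mathbb R$, $a\ge0$, $0<\varsigma\le1$ and independent standard Gaussians $\xi_1,\dots,\xi_K$,
$$\mathbb P\Big(\frac1K\sum_i|x+\varsigma\xi_i|\le(|x|-a)_++2\Big)\ge\frac12e^{-Ka^2/(2\varsigma^2)}.\tag{7}$$
Indeed, the symmetric set $\{K^{-1}\sum_i|\xi_i|\le2\}$ has probability at least $1/2$. Translating a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-\|h\|^2/2}$. Take every entry of $h$ equal to $-\operatorname{sign}(x)\min\{a,|x|\}/\varsigma$.

**Step 3: an escape path.** Fix an even $\ell$ with $1-\rho^{2\ell}\ge(1+\delta/2)^{-1}$. Consider a time $t$ with $\mu_t=\mu$ and $V_t\le C_2$. Put
$$g=(\mu-\tau+1+C_2)_+,\qquad\lambda_k=g\rho^{\ell-k}/s_\ell^2.$$
For $\tau$ large, $g\le\mu$.

For $k=1,\dots,\ell$, impose the event in (7) twice.

- Apply it to the thread noises at time $t+k-1$, with $x=Y_{t+k-1}$, $\varsigma=\sigma$ and $a=\rho v\lambda_k$. Skip this if $\sigma=0$.
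- Apply it to the single Gaussian $\zeta_{t+k}$, with $x=R_{t+k}+\rho\Theta_{t+k-1}$, $\varsigma=\sqrt\rho$ and $a=\rho\lambda_k$.

Given $\mathcal F_t$, all these events occur with probability at least
$$4^{-\ell}\exp\Big(-\frac{\rho+\rho^2v}2\sum_{k=1}^{\ell}\lambda_k^2\Big)=4^{-\ell}e^{-g^2/(2s_\ell^2)}.$$
We claim that on these events
$$|Y_{t+k}|\le\mu_{t+k}-\lambda_ks_k^2+C_2\qquad(0\le k\le\ell).$$
This holds for $k=0$. Since $\alpha(s_{k-1}^2+v)\le1$, we have
$$\lambda_k\rho(s_{k-1}^2+v)\le\lambda_ks_k^2\le g\le\mu.$$
The bounds to which we apply the positive part in (7) are therefore nonnegative. Using $\lambda_{k-1}=\rho\lambda_k$, the claim for $k-1$ gives
$$|\Theta_{t+k-1}|\le\mu_{t+k-1}-\lambda_k\rho(s_{k-1}^2+v)+C_2+c+2,$$
$$|Y_{t+k}|\le\mu_{t+k}-\lambda_ks_k^2+\rho C_2+c+4.$$
As $\alpha C_2\ge c+4$, the claim follows for $k$.

In particular $|Y_{t+\ell}|\le\tau-1$. By (2), (S1) and Markov's inequality, generation $t+\ell$ is then active with probability at most $c\tau(\tau+c)e^{1/2-\tau}\le1/2$. So, given $\mathcal F_t$, it is inactive with probability at least
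$$q=2^{-2\ell-1}e^{-g^2/(2s_\ell^2)}.$$
The choice of $\ell$ gives $1/q\le C\,\Gamma_\delta(\mu)$.

**Step 4: repeated attempts.** Now let $t$ be any active time. Choose $t_0\in\{t+1,t+2\}$ with $\mu_{t_0}=\mu$, and put $t_i=t_0+i(\ell+2)$. Let $I_i$ indicate that generations $t,\dots,t_i-1$ are all active, and set
$$U_i=\big(V_{t_i}+(C_1+1)/q\big)I_i.$$
Then $\mathbb E[U_{i+1}\mid\mathcal F_{t_i}]\le U_i-I_i$. This follows from (6) when $V_{t_i}>C_2$, and from (6) and Step 3 otherwise. Summing over $i$,
$$\sum_i\mathbb E[I_i\mid R,\Theta_t]\le\mathbb E[U_0\mid R,\Theta_t]\le|\Theta_t|+C/q .$$
Finally, $L_t\le2+(\ell+2)\sum_iI_i$, and $1\le\tau|\Theta_t|$ at active times. At inactive times $L_t=0$. ∎

**Lemma 8 (Probability of a false feature).** For $|r|\le\tau$ define
$$\nu(r)=\epsilon\exp\Big(\frac{r^2}{2\alpha}-\frac{(|r|-\alpha\tau)_+^2}{2\alpha\rho}\Big).$$
Consider reuse or alternation, with $\tau$ large, $T\ge1$ and $|R_0|,|R_1|\le\tau$. Then both $\mathbb P(T-1\text{ is active}\mid R)$ and $\mathbb E[w(Y_T)\mid R]$ are at most
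$$C\tau^2\big(\nu(R_0)+\nu(R_1)\big)\min\{T,\Gamma_\delta(\mu)\}.$$

*Proof.* If $t-1$ is inactive, including when $t=0$, the conditional density of $Y_t$ is at most $f_{R_t}$, where
$$f_r(y)=\phi_\rho(y-r)\,e^{|y-r|/\tau}.$$
We first show that
$$\int f_r(y)\,w(y)(|y|+c+1)\,dy\le C\tau\,\nu(r)\qquad(|r|\le\tau).\tag{8}$$
On $|y|\le\tau$, (S1) and (3) bound the integrand by
$$C\tau\epsilon\exp\Big(\frac{r^2}{2\alpha}-\frac{(r-\alpha y)^2}{2\alpha\rho}\Big),$$
whose integral over this range is at most $C\tau\nu(r)$. For $|y|=\tau+x$ with $x>0$, use $w\le1$ and $(y-r)^2\ge(\tau-|r|)^2+x^2$. This range contributes at most $C\tau e^{-(\tau-|r|)^2/(2\rho)}$, which is at most $C\tau\nu(r)$ by (3). This proves (8).

Now decompose according to the time at which the current active run began:
$$\mathbb P(T-1\text{ is active}\mid R)\le\sum_{t=0}^{T-1}\int f_{R_t}(y)\,\mathbb P(L_t\ge T-t\mid R,Y_t=y)\,dy .$$
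The conditional law of $L_t$ depends on $t$ only through its parity. The right side is therefore at most
$$\sum_{i=0,1}\int f_{R_i}(y)\,\mathbb E[\min\{L_i,T\}\mid R,Y_i=y]\,dy.$$
Lemma 7 and $\mathbf 1\{L_i>0\}\le\tau|\Theta_i|$ give
$$\mathbb E[\min\{L_i,T\}\mid R,\Theta_i]\le C\tau|\Theta_i|\min\{T,\Gamma_\delta(\mu)\}.$$
The first bound follows from (2) and (8). The second follows from
$$\mathbb E[w(Y_T)\mid R]\le\mathbb P(T-1\text{ is active}\mid R)+\int f_{R_T}(y)w(y)\,dy.\qquad∎$$

### A.3 Proof of Theorem 1

We may assume $\delta\le1$.

**Upper bound.** By Lemma 6 it suffices to show that $p_T\le C\tau^3\epsilon H^{\kappa+\delta}$. This is trivial for bounded $\tau$, so let $\tau$ be large.

Fix $X\in[0,\rho\tau/\alpha]$. Integrate Lemma 8 over $|R_0|\le\alpha(\tau+X)\le\tau$, substituting $x=|R_0|/\alpha-\tau$. This gives
$$p_T\le\mathbb P\big(|R_0|>\alpha(\tau+X)\big)+C\tau^3\epsilon+C\tau^2\epsilon\int_0^XG^{-(1-\kappa)}\min\{T,G^{1+\delta}\}\,dx,$$
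where $G=e^{x^2/(2s^2)}$. Considering $G\le T$ and $G>T$ separately shows that the integrand is at most $\min\{T,G\}^{\kappa+\delta}$.

For $X=\rho\tau/\alpha$, the first term is at most $2\epsilon$, so $p_T\le C\tau^3\epsilon T^{\kappa+\delta}$.

For $X=u_*\tau$, the first term is at most $2\epsilon^{1-\kappa\chi}$ by (5), and $G\le\epsilon^{-\chi}$. So $p_T\le C\tau^3\epsilon^{1-\chi(\kappa+\delta)}$. The smaller of the two bounds is the required one.

**Lower bound.** Fix $0<\gamma\le\rho/8$. Take $\eta\le\gamma/2$ so small that $2\le n\le\epsilon^{-\eta}$ forces $\tau$ to be large. Below, $C_\alpha$ depends only on $\alpha$.

Write $H=\epsilon^{-h}$ with $0\le h\le\chi$, and put
$$u=\min\{s\sqrt h,\ u_*-4\gamma\}\ge0,\qquad W=\lceil\epsilon^{-u^2/s^2}\rceil\le T.$$
Then $u^2/s^2\ge h-C_\alpha\gamma$. Consider the event
$$R_0=\alpha(1+u')\tau\quad\text{for some }u'\in[u+2\gamma,u+3\gamma].\tag{9}$$
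It has probability at least $\epsilon^{\alpha(1+u)^2+C_\alpha\gamma}$, and it implies $R_0\le\tau$ by (5). Steps 1–3 are conditional on such a value of $R_0$.

**Step 1: the feature is usually inactive.** By (3) and $u'\le u_*-\gamma$,
$$\nu(R_0)=\epsilon^{(\rho-\alpha u')^2/\rho}\le\epsilon^{u_*^2/s^2}.$$
Apply Lemma 8 with parameter $\delta_1=\alpha^2\gamma^2/2$, for which $(1+\delta_1)u'^2\le u_*^2-\gamma^2/2$. Each generation is then active with probability at most $C\tau^2\epsilon^{\gamma^2/(2s^2)}\le1/2$.

**Step 2: selection.** If $t-1$ is inactive, (1) shows that $Y_t\ge(1+\gamma)\tau$ has conditional probability at least
$$q_0=1-\Phi\Big(\frac{(\rho-\alpha u+\gamma)\tau+1}{\sqrt\rho}\Big)\ge\epsilon^{(\rho-\alpha u)^2/\rho+C_\alpha\gamma}.$$
Let $t_*$ be the first $t\in\{T-W+1,\dots,T\}$ with $Y_t\ge(1+\gamma)\tau$, and put $t_*=\infty$ if there is none. By Step 1, for each $t$ in this window,
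$$\mathbb P(t_*=t)\ge q_0\big(1/2-\mathbb P(t_*\le T)\big).$$
Sum over the window and use $(\rho-\alpha u)^2/\rho\ge u^2/s^2$. This gives
$$\mathbb P(t_*\le T)\ge\tfrac14\min\{1,Wq_0\}\ge\tfrac14\,\epsilon^{(\rho-\alpha u)^2/\rho-u^2/s^2+C_\alpha\gamma}.\tag{10}$$

**Step 3: survival.** Put $\tau_1=(1+\gamma/4)\tau$. We have $\log n\le\gamma\tau^2/4$ and
$$\frac{y^2-\tau^2}2=\tau(y-\tau_1)+\frac{\gamma\tau^2}4+\frac{(y-\tau)^2}2.$$
For $\tau$ large, (S2) therefore gives
$$(1-w(y))(y+1)\le e^{-\tau(y-\tau_1)}\qquad(y\ge\tau_1).\tag{11}$$

Let $\bar\xi_t=K^{-1}\sum_i\xi_{t,i}$. Call $t$ *good* if $Y_t\ge\tau_1$ and $|\Theta_t-Y_t-\sigma\bar\xi_t|\le c+1$. Note that
$$\Theta_t-Y_t-\sigma\bar\xi_t=\frac1K\sum_i\big[B_i\Delta_i-(1-B_i)(Y_t+\sigma\xi_{t,i})\big].$$
Markov's inequality and (11) show that, for every $y\in\mathbb R$ and $\lambda\in[0,\tau]$,
$$\mathbb P(t\text{ is not good}\mid Y_t=y)\le e^{-\lambda(y-\tau_1)}.\tag{12}$$
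For $y<\tau_1$ this holds because the right side is at least one.

Condition on $\mathcal F_{t_*}$, with $t_*\le T$. Define the linear comparison process
$$X_0=Y_{t_*},\qquad X_k=R_0+\rho\big(X_{k-1}+\sigma\bar\xi_{t_*+k-1}\big)+\sqrt\rho\,\zeta_{t_*+k}.$$
Then $X_k$ is Gaussian with variance $s_k^2\le s^2$ and mean $\rho^kX_0+(1-\rho^k)(1+u')\tau$. This mean is at least $(1+\gamma/2+a_k)\tau$, where
$$a_k=\gamma/2\quad(k<k_0),\qquad a_k=u+\gamma/2\quad(k\ge k_0),$$
and $k_0$ depends only on $\alpha$ and $\gamma$.

If the times $t_*,\dots,t_*+k-1$ are good, then $|Y_{t_*+k}-X_k|\le(c+1)/\alpha\le\gamma\tau/4$. Apply (12) with $\lambda=a_k\tau/s^2$, which is at most $\tau$ by (5). The probability that $t_*+k$ is the first time from $t_*$ on that is not good is at most
$$\mathbb E\,e^{-\lambda(X_k-(1+\gamma/2)\tau)}\le\epsilon^{a_k^2/s^2}.$$
The sum over $k<W$ is at most $(k_0+2)\epsilon^{\gamma^2/(4s^2)}\le1/2$. Hence $Y_T\ge\tau_1$ with conditional probability at least $1/2$.

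**Step 4: conclusion.** Combine (9), (10) and Step 3, and use (4):
$$\mathbb P(Y_T\ge\tau_1)\ge\tfrac18\,\epsilon^{1-\kappa u^2/s^2+C_\alpha\gamma}\ge\epsilon^{1+\delta}H^\kappa.\tag{13}$$
The last inequality holds once $\gamma$ is small in terms of $\alpha$ and $\delta$.

On this event, (11) gives $w(Y_T)\ge1/2$, so the gate satisfies $\mathbb P(B\ge1/4)\ge1/3$. For $\tau$ large, a draw $\vartheta=\sqrt n\,\theta_j$ from $\Pi_T$ then has $\mathbb P(\vartheta\ge1)\ge1/4$ and $\mathbb E(-\vartheta)_+\le1/100$. Therefore
$$P_{T,j}\big((0,\infty)\big)-\frac12=\mathbb E\,\Phi\Big(\frac{\vartheta}{\sqrt n}\Big)-\frac12\ge\frac{\phi_1(1)}{4\sqrt n}-\frac{\phi_1(0)}{100\sqrt n}\ge\frac1{20\sqrt n}.\qquad∎$$

### A.4 Proof of Theorem 2

By Lemma 6 it suffices to show that $p_T\le C\tau^3\epsilon$ for each null feature. We may assume that $\tau$ is large.

**Alternation.** For $r_0,r_1\in[-\tau,\tau]$, put
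$$x=(|r_0|-\alpha\tau)_+,\qquad Q=\Big(\frac{x^2}{\alpha\rho}+\frac{r_1^2}\alpha\Big)^{1/2}.$$
Lemma 8, the symmetry between $R_0$ and $R_1$, and $\mu\le\mu_0$ give
$$p_T\le4\epsilon+C\tau^2\epsilon\iint_{[-\tau,\tau]^2}e^{-Q^2/2}\,\Gamma_\delta(\mu_0)\,dr_0\,dr_1,$$
where $\mu_0$ is evaluated at $R=(r_0,r_1)$. By Cauchy–Schwarz,
$$(x+\rho|r_1|)^2\le(\alpha\rho+\alpha\rho^2)Q^2=\rho(1-\rho^2)Q^2.$$
Since $s^2\ge\rho/(1-\rho^2)$, it follows that
$$\mu_0-\tau\le\frac{\alpha\tau+x+\rho|r_1|}{1-\rho^2}-\tau\le sQ-\frac{\rho\tau}{1+\rho}.$$
On the square, $sQ\le M\tau$ for some $M\ge1$ depending only on $\alpha$. Hence $(\mu_0-\tau)_+\le(1-\frac\rho{2M})sQ$.

Choose $\delta$ with $(1+\delta)(1-\frac\rho{2M})^2<1$. The integrand is then at most $e^{-Q^2/C}$, so the integral is at most $C\tau$.

**Fresh data.** Given the past, $Y_t\sim\mathcal N(\rho\Theta_{t-1},1)$. For $Y\sim\mathcal N(\rho x,1)$, put $\Psi(x)=\mathbb E[w(Y)(|Y|+c+1)]$. We claim that
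$$\Psi(x)\le\tfrac{1+\rho}2|x|+C\tau^2\epsilon.$$
For $|x|\ge M:=2(c+2)/\alpha$, this follows from $\Psi(x)\le\rho|x|+c+2$.

For $|x|\le M$, the density of $Y$ is at most $\phi_1(y)e^{|xy|}$, and $\phi_1(y)w(y)\le c\min\{\epsilon,e^{-y^2/2}\}$. Hence $\Psi(x)\le C\tau^2\epsilon\,e^{|x|\tau}$. This is at most $C\tau^2\epsilon$ when $|x|\le1/\tau$. When $1/\tau<|x|\le M$ and $\tau$ is large, it is at most $1/(2\tau)\le|x|/2$. The claim follows.

By (2), $\psi_t=\mathbb E\,\Psi(\Theta_{t-1})$ bounds both $p_t$ and $\mathbb E|\Theta_t|$. Thus $\psi_0\le C\tau^2\epsilon$ and $\psi_t\le\frac{1+\rho}2\psi_{t-1}+C\tau^2\epsilon$. This gives $p_T\le C\tau^2\epsilon$. ∎

### A.5 Proof of Proposition 3

(a) The posterior is a product over features, and $y_j\mid\theta\sim\mathcal N(\sqrt n\,\theta_j,1)$ is sufficient for $\theta_j$. The slab density of $\sqrt n\,\theta_j$ is $e^{-|x|/\sqrt n}/(2\sqrt n)$. Let $g$ be its convolution with $\phi_1$. Using Jensen's inequality for the lower bound,
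$$\frac{e^{-1-|y|}}{2\sqrt n}\le g(y)\le\frac12.$$
Let $B$ indicate the slab. Its posterior odds are
$$\frac{w(y)}{1-w(y)}=\frac{\epsilon}{1-\epsilon}\cdot\frac{g(y)}{\phi_1(y)}.$$
Thus $w\le2\epsilon g/\phi_1$ and $1-w\le\phi_1/(\epsilon g)$, which give (S1) and (S2) with $c=3$.

Given the slab, the posterior density is proportional to $\phi_1(x-y)e^{-|x|/\sqrt n}$. Its ratio to the $\mathcal N(y-1,1)$ density is nondecreasing, and its ratio to the $\mathcal N(y+1,1)$ density is nonincreasing. It therefore lies stochastically between these two laws. The quantile coupling represents it as $y+\xi+\Delta$ with $|\Delta|\le1$. The posterior mean is $w(y)(y+\mathbb E\Delta)$, which has the required form with $B=w(y)$ and $\sigma=0$.

(b), (c) The output is $w(y)y$, with $\mathbf 1\{|y|\ge\tau+1\}\le w(y)\le\mathbf 1\{|y|>\tau\}$. The upper bound gives (S1). The lower bound gives (S2), because $\tau^2/2\ge y^2/2-|y|$ whenever $|y|\le\tau+1$. ∎

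### A.6 Proof of Theorem 4

By Lemma 6, each of the finitely many non-null features contributes at most $C\log(n/\epsilon_j)/n$, uniformly in $T$.

(a) Since $\sum_j\epsilon_j\log^3(1/\epsilon_j)<\infty$, Theorem 1 gives $\mathbb E\,\mathcal E_T=O(T^{\kappa+\delta})$ for every $\delta>0$.

For the lower bound, put $J=\lceil T^{1/\chi}\rceil$. For large $T$, every $j\in(J,2J]$ is null and satisfies $n\le\epsilon_j^{-\eta}$ and $H=T$. Let $Z_T$ count those $j$ in this range with $\mathrm{TV}(\mathcal N(0,1),P_{T,j})\ge1/(20\sqrt n)$. By Theorem 1,
$$\mathbb EZ_T\ge J\,\epsilon_{2J}^{1+\delta}\,T^\kappa\ge T^{\kappa-2\delta/\chi}$$
for large $T$. As $\mathcal E_T\ge Z_T/(200n)$ and $\delta$ is arbitrary, this proves the rate in expectation.

Suppose $\kappa>0$. The variable $Z_T$ is a sum of independent indicators, so $\mathbb P(Z_T\le\mathbb EZ_T/2)\le e^{-\mathbb EZ_T/8}$. By Borel–Cantelli, $Z_T\ge T^{\kappa-o(1)}$ almost surely. The Hellinger affinity is multiplicative over features and lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$. Therefore
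$$1-\mathrm{TV}(\mathcal D_0,P_T)\le\Big(1-\frac1{400n}\Big)^{Z_T/2}\to0.$$
Substituting $v=1/N$ gives $\kappa=(N-1)/(m+2N)$.

(b) If $b(1-\kappa\chi)>1$, use $H\le\epsilon_j^{-\chi}$ in Theorem 1. The resulting series converges for small $\delta$.

If $b(1-\kappa\chi)<1$, put $J=\lceil T^{1/(b\chi)}\rceil$. Then
$$\sum_j\epsilon_j\min\{T,\epsilon_j^{-\chi}\}^\kappa\asymp\sum_{j\le J}j^{-b(1-\kappa\chi)}+T^\kappa\sum_{j>J}j^{-b}\asymp T^\kappa J^{1-b}.$$
The extra factors in the upper bound of Theorem 1 cost at most $T^{\delta+o(1)}$. The features in $(J,2J]$ give a lower bound of order $T^\kappa J^{1-b-b\delta}$. Letting $\delta\to0$ proves the claim.

(c) Sum both bounds of Theorem 1 over the $d-O(1)$ null features. The condition $n\le d^\eta$ holds for large $d$. The factors $n$ and $\log d$ are $d^{o(1)}$, and $H^\delta\le d^\delta$. Let $\delta\to0$. ∎

### A.7 Proof of Corollary 5

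Let $\hat\beta_t$ be the least-squares estimate and $\hat\theta_t$ its thresholded version, with $\hat\theta_{-1}=\theta^*$. Let $(X_t',\varepsilon_t')$ and $(X_t,\varepsilon_t)$ be the designs and noise vectors of $A_t$ and $S_t$. Put $\hat\Sigma_t=(X_t'^\top X_t'+X_t^\top X_t)/n$. Then
$$\sqrt n(\hat\beta_t-\theta^*)=\hat\Sigma_t^{-1}\Big(\frac{X_t'^\top\varepsilon_t'}{\sqrt n}+\frac{X_t^\top X_t}{n}\sqrt n(\hat\theta_{t-1}-\theta^*)+\frac{X_t^\top\varepsilon_t}{\sqrt n}\Big).$$

Fix $d$ and $T$ and let $n\to\infty$. We have $\hat\Sigma_t\to I$ and $X_t^\top X_t/n\to\rho I$ in probability. By the central limit theorem, the two noise terms converge, jointly over $t\le T$, to the Gaussian terms of (1) for the same schedule.

Thresholding is continuous outside a set that is null for the limit law. With probability tending to one, it leaves the non-null coordinates unchanged. By induction on $t$, each null coordinate of $\sqrt n\hat\beta_T$ converges in law to $Y_T$ in (1), for hard thresholding with $\epsilon=1/d$. Hence $F_T=(d-O(1))\,p_T$.

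For hard thresholding, recursion (1) does not involve $n$, and (S2) holds with $n$ replaced by $1$. So (13) applies for all large $d$. Together with the upper bounds on $p_T$ in Sections A.3 and A.4, it gives both claims. ∎
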